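\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Large deviations for real eigenvalues]{A short proof of the real eigenvalue large
deviation formula for the real spherical ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $p_{N,M}^{\rm r}$ be the probability that $AB^{-1}$ has exactly $M$ real eigenvalues,
where $A,B$ are independent $N\times N$ standard real Gaussian matrices and $N-M$ is even.
Assuming an electrostatics hypothesis, Forrester found the leading form of
$\log p_{N,M}^{\rm r}$ for $M$ proportional to $N$. We give a short unconditional proof of
his formula, for both parities of $N$, with a remainder ${\rm O}(N\log N)$ uniform in $M$.
The input is the known joint eigenvalue density. The Vandermonde determinant in this density
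is bounded above term by term, and its mean modulus is bounded below by one Fourier
coefficient. The proof uses no potential theory, large deviation principle or Pfaffian.
\end{abstract}

\maketitle

\section{Introduction}
A real Gaussian matrix of large size $N$ typically has of order $\sqrt N$ real eigenvalues
\cite{EKS94}, while the probability that its whole spectrum is real is exponentially small
in $N^2$ \cite{Ed97}. The same is true of the real spherical ensemble, made up of the matrices
$AB^{-1}$ with $A,B$ independent $N\times N$ standard real Gaussian (GinOE) matrices. For this
ensemble let $p_{N,M}^{\rm r}$ be the probability of exactly $M$ real eigenvalues. The mean
number of real eigenvalues was computed in \cite{EKS94}. Forrester and Mays \cite{FM12}
obtained the joint eigenvalue probability density function (PDF), and went on to develop its
Pfaffian structure and prove a local central limit theorem; see \cite{BF25} for a review. The
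probability $p_{N,N}^{\rm r}$ has an application to the rank of a Gaussian
$N\times N\times 2$ tensor, and in that setting it was shown in \cite{BF11} that
\begin{equation}\label{1.1}
\log p_{N,N}^{\rm r}\sim-N^2\Big(\frac12\log2-\frac14\Big).
\end{equation}

Forrester \cite[Prop.~1]{Fo25} extended (\ref{1.1}) to $M=\alpha N$, $0<\alpha\le1$,
conditionally on the hypothesis that $-N^{-2}\log p_{N,M}^{\rm r}$ tends to the minimum of a
constrained Coulomb energy on the sphere. He identified the minimising charge by a physical
argument, and found its energy to be
\begin{equation}\label{1.2}
E_\alpha=\frac18\Big((1+\alpha)^2\log(1+\alpha)-(1-\alpha)^2\log(1-\alpha)-2\alpha\Big).
\end{equation}
(We have collected the two multiples of $\log(1+\alpha)$ in \cite[Eq.~(1.2)]{Fo25}, and we
take $0\log0=0$.) For the GinOE the corresponding hypothesis is a theorem \cite{GPTW16}, whose
proof goes through large deviation estimates for the empirical measure. For the elliptic
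GinOE, the regimes in which $M$ is proportional to its mean are treated in \cite{BJLS25} by
means of the generating function. We know of no earlier unconditional proof of Forrester's
formula for $0<\alpha<1$.

Our purpose is to prove the formula directly, without posing a minimisation problem.

\begin{prop}\label{P1}
Let $N\ge2$ and $0\le M\le N$, with $N-M$ even. Then
\begin{equation}\label{1.3}
\log p_{N,M}^{\rm r}=-N^2E_{M/N}+{\rm O}(N\log N),
\end{equation}
where the implied constant is absolute. In particular, if $N\to\infty$ and
$M/N\to\alpha\in(0,1]$, then $\log p_{N,M}^{\rm r}\sim-N^2E_\alpha$.
\end{prop}

The proof occupies Section \ref{S2}. The only random matrix result it uses is the eigenvalue
PDF, which also underlies the hypothesis of \cite{Fo25}. The point is that the Vandermonde
determinant in the PDF has just $N!=e^{{\rm o}(N^2)}$ terms. So it is enough to find the
largest terms and to rule out their cancellation, and rotation invariance does the latter.

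Selecting dominant monomials is a familiar step in the study of the number of complex Ginibre
eigenvalues in a disk \cite{JLM93,Sh06}. There the determinant is squared, and the angular
integrals are given exactly by orthogonality. Here it occurs to the first power, and we use
the bound of a Fourier coefficient by the $L^1$ norm instead. Our choice of coefficient, which
pairs the exponent $j$ with $N-1-j$, is suggested by the skew-orthogonal polynomials of
\cite[Prop.~3.2]{FM12}, whose normalisations involve the same beta integral as below.

Section \ref{S3} is not needed for Proposition \ref{P1}. It compares our estimate with the
exact generating function of \cite{FM12}, and thereby improves the remainder to ${\rm O}(N)$
for $N$ even.

\section{Configuration integral and proof of Proposition \ref{P1}}\label{S2}
Throughout, $n=\lfloor N/2\rfloor$, and $L=(N-M)/2\in\{0,\dots,n\}$ is the number of complex
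conjugate pairs. All implied constants are absolute.

\subsection{The eigenvalue PDF}
The map $\lambda\mapsto(1+i\lambda)/(1-i\lambda)$ sends the real eigenvalues to points
$e^{i\theta_1},\dots,e^{i\theta_M}$, and the conjugate pairs to pairs $w_b,1/\bar w_b$ with
$|w_b|<1$. Put
$$
(z_1,\dots,z_N)=(w_1,1/\bar w_1,\dots,w_L,1/\bar w_L,e^{i\theta_1},\dots,e^{i\theta_M}),
\qquad \Delta=\det\big[z_a^{\,k-1}\big]_{a,k=1}^N .
$$
The PDF in these variables, which comes from the real Schur decomposition, is given for either
parity of $N$ in \cite[Prop.~2.3; see Eqs.~(9), (23), (24)]{FM12}. On taking the modulus of
each factor, it states that
\begin{equation}\label{2.1}
p_{N,M}^{\rm r}=\frac{c_N}{M!\,L!}\Big(\frac{g(1)}2\Big)^{M/2}
\int_{[0,2\pi]^M}\int_{\{|w|<1\}^L}|\Delta|\,
\prod_{b=1}^L\frac{g(|w_b|)\,d^2w_b}{|w_b|^2}\prod_{a=1}^Md\theta_a ,
\end{equation}
where $g(r)=\int_{(r^{-1}-r)/2}^\infty(1+t^2)^{-N/2-1}\,dt$, and $c_N>0$ does not depend on
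$M$. We will not need the value of $c_N$.

Write $w_b=e^{-\tau_b+i\phi_b}$, so that $1/\bar w_b=e^{\tau_b+i\phi_b}$ and
$|w_b|^{-2}d^2w_b=d\tau_b\,d\phi_b$. Let $\rho(\sigma)$ be the probability density on
$\mathbb R$ proportional to $(\cosh\sigma)^{-N-1}$, and let
$h(\tau)=\int_\tau^\infty\rho(\sigma)\,d\sigma$. The substitution $t=\sinh\sigma$ shows that
$g(e^{-\tau})=2g(1)h(\tau)$. Since $M+2L=N$, (\ref{2.1}) becomes
\begin{equation}\label{2.2}
p_{N,M}^{\rm r}=C_N\frac{(2/\pi)^L}{M!\,L!}\,J_L,\qquad
J_L:=\int_{(0,\infty)^L}\langle|\Delta|\rangle\prod_{b=1}^Lh(\tau_b)\,d\tau_b .
\end{equation}
Here $C_N>0$ does not depend on $M$, and $\langle\cdot\rangle$ is the uniform average over all
the angles $\theta_a,\phi_b$.

\subsection{Bounds on the configuration integral}
For $0\le j\le N-1$ set $d_j=N-1-2j$ and
\begin{equation}\label{2.3}
r_j:=\int_{-\infty}^\infty e^{d_j\sigma}\rho(\sigma)\,d\sigma
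=\frac{\Gamma\big(\frac{N+1+d_j}2\big)\Gamma\big(\frac{N+1-d_j}2\big)}
{\Gamma\big(\frac{N+1}2\big)^2}
=\prod_{m=0}^\infty\Big(1-\frac{d_j^2}{(N+1+2m)^2}\Big)^{-1}.
\end{equation}
The two evaluations are the beta integral (put $u=e^{2\sigma}$) and Euler's product for the
gamma function. The product shows that $r_j$ is an increasing function of $|d_j|$, with
$r_j\ge1$ and $r_j=r_{N-1-j}$. Keeping only its first factor gives
\begin{equation}\label{2.4}
1-\frac1{r_j}\ge\frac{d_j^2}{(N+1)^2}.
\end{equation}

\begin{prop}\label{P2}
For $0\le L\le n$ let $R_L=r_0r_1\cdots r_{L-1}$, with $R_0=1$. Then
\begin{equation}\label{2.5}
(N+1)^{-2L}R_L\le J_L\le N!\,R_L .
\end{equation}
\end{prop}

\begin{proof}
Expand $\Delta$ into $N!$ signed monomials, one for each way of assigning the exponents
$0,\dots,N-1$ to the points $z_1,\dots,z_N$.

\emph{Upper bound.} Points on the unit circle do not affect the modulus of a monomial. A pair
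$w_b,1/\bar w_b$ with exponents $j\ne k$ contributes the factor $e^{(k-j)\tau_b}$, and
$$
\int_0^\infty e^{(k-j)\tau}h(\tau)\,d\tau
\le\int_0^\infty\frac{e^{|k-j|\sigma}-1}{|k-j|}\rho(\sigma)\,d\sigma
\le\int_{-\infty}^\infty e^{(d_j-d_k)\sigma/2}\rho(\sigma)\,d\sigma
\le\sqrt{r_jr_k}.
$$
Here we have interchanged the order of integration, and then used $|k-j|\ge1$, the evenness of
$\rho$, and the Cauchy--Schwarz inequality. The pairs carry $2L$ distinct exponents, and the
$2L$ largest of the $r_j$ are $r_0,\dots,r_{L-1}$, each taken twice. So each monomial
contributes at most $R_L$, and the triangle inequality gives $J_L\le N!\,R_L$.

\emph{Lower bound.} For fixed $\tau_1,\dots,\tau_L$, the determinant $\Delta$ is a
trigonometric polynomial in the angles. Hence $\langle|\Delta|\rangle$ is at least the modulus
of its coefficient of
$$
\prod_{a=1}^Me^{i(L+a-1)\theta_a}\prod_{b=1}^Le^{i(N-1)\phi_b}.
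$$
A monomial contributes to this coefficient exactly when the points on the circle carry the
middle exponents $L,\dots,N-L-1$ in order, and pair $b$ carries $\{s(b),N-1-s(b)\}$ for some
bijection $s:\{1,\dots,L\}\to\{0,\dots,L-1\}$. Exchanging the exponents within a pair reverses
the sign, whereas exchanging two whole pairs is an even permutation. The coefficient is
therefore, up to one overall sign,
$$
\sum_s\prod_{b=1}^L2\sinh(d_{s(b)}\tau_b).
$$
As $d_j\ge1$ for $j<L$, every term is positive, and we keep only the one with $s(b)=b-1$. It
remains to note that for $j<L$, by interchanging the order of integration and using
(\ref{2.4}),
\[
\int_0^\infty2\sinh(d_j\tau)h(\tau)\,d\tau
=\int_0^\infty\frac{2(\cosh(d_j\sigma)-1)}{d_j}\rho(\sigma)\,d\sigma
=\frac{r_j-1}{d_j}\ge\frac{r_j}{(N+1)^2}.\qedhere
\]
\end{proof}

\subsection{Computation of the rate function}
The factor $(2/\pi)^L/(M!\,L!)$ in (\ref{2.2}) lies between $N^{-N}$ and $1$. Thus
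Proposition \ref{P2} gives $p_{N,M}^{\rm r}=C_NR_L\,e^{{\rm O}(N\log N)}$ for every $L$. These
$n+1$ probabilities sum to $1$, and the largest of the $R_L$ is $R_n$. It follows that
$C_NR_n=e^{{\rm O}(N\log N)}$, and so
\begin{equation}\label{2.6}
\log p_{N,M}^{\rm r}=-\sum_{j=L}^{n-1}\log r_j+{\rm O}(N\log N).
\end{equation}

By Stirling's formula, $\log\Gamma(x+\frac12)=x\log x-x+{\rm O}(1)$ uniformly for $x\ge0$.
Applied to (\ref{2.3}) this gives
$$
\log r_j=NI(d_j/N)+{\rm O}(1),\qquad
I(x):=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x).
$$
In (\ref{2.6}), $d_j$ runs over the positive members of $M-1,M-3,\dots$. We therefore have a
Riemann sum of spacing $2/N$ on $[0,M/N]$, with the piece $[0,1/N]$ omitted when $N$ is odd.
The function $I$ increases from $0$ to $\log2$ on $[0,1]$, so this Riemann sum is within
${\rm O}(1/N)$ of the integral. Hence
\begin{equation}\label{2.7}
\sum_{j=L}^{n-1}\log r_j=\frac{N^2}2\int_0^{M/N}I(x)\,dx+{\rm O}(N)=N^2E_{M/N}+{\rm O}(N),
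\end{equation}
since (\ref{1.2}) satisfies $E_0=0$ and $dE_\alpha/d\alpha=I(\alpha)/2$. Substituting in
(\ref{2.6}) proves (\ref{1.3}). The last assertion of Proposition \ref{P1} follows because
$E_\alpha$ is continuous and positive on $(0,1]$.
\hfill$\square$

\begin{remark}${}$\\
1.~From $I(x)\ge x^2/2$ we have $E_\alpha\ge\alpha^3/12$. So (\ref{1.3}) gives
$\log p_{N,M}^{\rm r}\sim-N^2E_{M/N}$ whenever $M^3/(N^2\log N)\to\infty$, which allows
$M/N\to0$.\\
2.~The following observation, which plays no part in the proof, links it to the electrostatic
picture. The function $e^{d_j\tau}(\cosh\tau)^{-N}$ peaks at $\tanh\tau=d_j/N$, and
$\tanh\tau$ is the cosine of the polar angle $\vartheta$ of the stereographic image of $w$.
For the exponents $j<L$ selected in the lower bound, these peaks are equally spaced in
$M/N<\cos\vartheta<1$. This matches the uniformly charged spherical caps of
\cite[\S2.1]{Fo25}.
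\end{remark}

\section{Comparison with the exact generating function}\label{S3}
Let $N=2n$ be even. By Pfaffian methods it is shown in \cite[Prop.~3.3]{FM12} that
$Z_N(\xi):=\sum_Mp_{N,M}^{\rm r}\xi^M$ is a constant multiple of
$$
\prod_{l=0}^{n-1}\bigg((\xi^2-1)\frac{\sqrt\pi\,\Gamma((N+1)/2)}{\Gamma(N/2+1)}
+\frac{2^N(2l)!\,(N-1-2l)!}{N!}\bigg).
$$
By the duplication formula, the factor labelled $l$ is proportional to $\xi^2-1+r_{2l}$. Now
$r_j=r_{N-1-j}$, and exactly one of $j,N-1-j$ is even. Normalising by $Z_N(1)=1$, as in
\cite[Eq.~(3.6)]{Fo25}, we get
\begin{equation}\label{3.1}
Z_N(\xi)=\prod_{j=0}^{n-1}\big(1-r_j^{-1}+r_j^{-1}\xi^2\big).
\end{equation}
With this stronger input, selecting the largest term confirms (\ref{2.6}) independently of
Proposition \ref{P2}, and removes the logarithm from the remainder.

\begin{prop}\label{P3}
For even $N\ge2$ and even $M$ with $0\le M\le N$ we have
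$\log p_{N,M}^{\rm r}=-N^2E_{M/N}+{\rm O}(N)$, where the implied constant is absolute.
\end{prop}

\begin{proof}
The coefficient of $\xi^M$ in (\ref{3.1}) is a sum of at most $2^n$ positive terms, one for
each choice of the $n-L$ factors which supply $\xi^2$. No term exceeds
$\prod_{j=L}^{n-1}r_j^{-1}$, because $r_j$ decreases with $j$ for $j<n$. The choice
$j=L,\dots,n-1$ gives this product multiplied by
$$
\prod_{j=0}^{L-1}(1-r_j^{-1})\ge\prod_{j=0}^{n-1}\frac{d_j^2}{(N+1)^2}
\ge\Big(\frac{n!}{(3n)^n}\Big)^2\ge(3e)^{-N},
$$
where we have used (\ref{2.4}). Thus (\ref{2.6}) holds with remainder ${\rm O}(N)$, and
(\ref{2.7}) completes the proof.
\end{proof}

\end{document}
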